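# Gradient Flow Avoids Degenerate Saddle Points: Non-Oscillation and Global Convergence for Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient methods are known to avoid strict saddle points from almost every starting point. Deep models, however, also have saddle points at which the Hessian has no negative eigenvalue, and there the stable manifold theorem gives no information. We prove that gradient flow avoids such a point of a polynomial whenever the nearby negative curvature is a fixed fraction of the reduced Hessian. As a consequence, for linear networks of arbitrary depth and arbitrary widths with full-rank data, gradient flow converges to a global minimizer from almost every starting point. This proves a conjecture of Chitour, Liao and Couillet. The main step shows that the coordinates of every bounded gradient trajectory of a polynomial lie in a Hardy field. This establishes, for polynomials in any dimension, the finiteness (non-oscillation) conjecture for gradient trajectories and the existence of limit tangents.

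## 1 Introduction

Training a machine learning model usually means minimizing a nonconvex empirical risk $f\colon\mathbb R^n\to\mathbb R$ by a first-order method. The basic deterministic model of such a method is the gradient flow
$$\dot x=-\nabla f(x).\tag{1}$$
The *attraction region* of a set of critical points consists of all starting points whose trajectories converge to a point of that set.

A saddle point is *strict* if its Hessian has a negative eigenvalue. Strict saddle points have an attraction region of measure zero for many first-order methods [18, 20, 21], and added noise escapes them efficiently [11]. Kreusser, Osher and Wang [13] proposed an iteration-dependent version of Laplacian smoothing [22], with the aim of shrinking the attraction region without noise. They point out that their approach does not address degenerate saddle points, and they leave this case open.

Degenerate saddle points already occur in the simplest deep model, the linear network
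$$f(W_1,\dots,W_N)=\tfrac12\|W_N\cdots W_1X-Y\|_F^2,\qquad W_j\in\mathbb R^{d_j\times d_{j-1}}.\tag{2}$$
This function has no spurious local minima, but for $N\ge3$ it has non-strict saddle points [1, 12]. Chitour, Liao and Couillet [8] conjectured that, for almost all data and almost all starting points, the flow converges to a global minimizer. They proved this for $N=2$. Bah, Rauhut, Terstiege and Westdickenberg [6] showed that the limit is almost always optimal among matrices of its own rank, which leaves open whether that rank is the right one. Other global convergence results restrict the initialization or the widths [2, 9].

The difficulty is related to an old question in real geometry. Bounded trajectories of analytic gradient flows converge [19]. Their secants converge as well, by the solution of Thom's conjecture due to Kurdyka, Mostowski and Parusiński [16]. The stronger *finiteness conjecture*, discussed in [16], asserts that a trajectory cannot enter and leave a subanalytic set infinitely often. It is known in the plane, on surfaces with an isolated singularity [10], and in special cases in dimension three [24]. To the best of our knowledge, both this conjecture and the convergence of tangents have been open for polynomials.

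### 1.1 Our Contribution

**Gradient trajectories do not oscillate.** For polynomial $f$, the coordinates of every bounded solution of (1) lie in a Hardy field (Theorem 1). Every semialgebraic condition is therefore eventually true or eventually false along the trajectory.

**A criterion for avoiding degenerate saddle points.** We introduce *relatively strict* saddle points, at which the Hessian may vanish completely. For polynomial $f$ their attraction region has measure zero (Theorem 2). They need not be isolated.

**Global convergence for deep linear networks.** Suppose that $\operatorname{rank}(YX^T)=\min\{\operatorname{rank}X,d_N\}$, which holds for almost all data. For every depth and all widths, the gradient flow of (2) converges to a global minimizer from almost every starting point (Theorem 3).

Besides standard semialgebraic geometry [7] and the center-stable manifold theorem [25], we use two external results. They concern maximal Hardy fields and cell decompositions, and are stated as Facts 1 and 2.

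### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The letter $C$ denotes positive real constants which may change from line to line.

For germs at $t=+\infty$, and in ordered fields containing $\mathbb R$, we write $a\preceq b$ if $|a|\le C|b|$ for some $C$, and $a\prec b$ if $|a|\le\varepsilon|b|$ for every real $\varepsilon>0$. Further, $a\asymp b$ means $a\preceq b\preceq a$, and $a\sim b$ means $a-b\prec b$. We put $w^\dagger=w'/w$. A germ is *integrable* if it is absolutely integrable near $+\infty$. *Nash* means analytic and semialgebraic.

### 1.3 Organization

Section 2 motivates and defines relatively strict saddle points. Section 3 proves non-oscillation. Section 4 proves the avoidance criterion and applies it to linear networks. Section 5 concludes.

## 2 Gradient Flow near Degenerate Saddle Points

### 2.1 Motivation

For $f(x)=x^3$, the origin attracts a half-line, so some hypothesis is needed. For $f(x)=x_1x_2x_3$, the Hessian also vanishes at the origin. However, it has trace zero everywhere, so its negative curvature is always comparable to its norm.

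Negative curvature at every instant does not by itself imply instability. Let $R_s$ be the rotation of the plane by the angle $s$, and let
$$H(t)=t^{-1}R_{2\log t}\operatorname{diag}(-1,3)R_{2\log t}^{T}.$$
In the rotating frame and the time $\log t$, the system $\dot\delta=-H(t)\delta$ has a constant matrix with trace $-2$ and determinant $1$. Hence all its solutions tend to zero. We must therefore prove that the Hessian cannot keep rotating along a gradient trajectory.

### 2.2 Relatively strict saddle points

**Definition 1.** A critical point $x^*$ of $f$ is *relatively strict* if there are Nash coordinates $(y,\xi)$ centered at $x^*$ in which
$$f=f(x^*)+\tfrac12|y|^2+P(\xi),$$
where $P$ is nonconstant and, for some $\kappa>0$ and all $\xi$ near $0$,
$$\lambda_{\min}(\nabla^2P)\le-\kappa\|\nabla^2P\|+C|\nabla P|.\tag{3}$$

The variable $y$ may be absent, and the coordinates need not be orthogonal. Every harmonic $P$ satisfies (3). This includes every $P$ that is affine in each variable.

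## 3 Gradient Flow Does Not Oscillate

We compare a trajectory with non-oscillating germs. Lemma 1 will provide an approximation that cannot be improved. Lemma 3 will show that every inexact approximation can be improved.

### 3.1 Hardy fields

A *Hardy field* is a field of germs at $+\infty$ of differentiable real functions that is closed under differentiation. Its elements are eventually monotone and of constant sign. Every Hardy field lies in a maximal one. A maximal Hardy field $\mathcal H$ contains $\mathbb R$ and $t$, is real closed, and is closed under exponentiation and integration [23]. In $\mathcal H$, l'Hôpital's rule reads
$$0\ne G\not\asymp1,\quad z\preceq G\quad\Longrightarrow\quad\lim z'/G'=\lim z/G.\tag{4}$$

A well-ordered sequence $(a_\nu)$ without a last term is *pseudo-Cauchy* if $a_\tau-a_\sigma\prec a_\sigma-a_\nu\neq0$ for all large $\nu<\sigma<\tau$. It has the *pseudo-limit* $a$ if $a-a_\sigma\prec a-a_\nu$ for all large $\nu<\sigma$.

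**Fact 1** (Aschenbrenner, van den Dries and van der Hoeven). *Let $(a_\nu)$ be a pseudo-Cauchy sequence in a maximal Hardy field $\mathcal H$ with no pseudo-limit in $\mathcal H$. Let $P\neq0$ be a differential polynomial over $\mathcal H$. Then there are $a,w,\phi\in\mathcal H$, with $w>0$, $a_\nu-a\preceq w$ eventually, and $\phi>0$ not integrable, such that $P(a)\ne0$ and*
$$P(a+wZ)=P(a)\big(1+Q(Z,\delta Z,\dots,\delta^rZ)\big),\qquad\delta=\phi^{-1}\tfrac{d}{dt},\tag{5}$$
*where all coefficients of the polynomial $Q$ are $\prec1$.*

Indeed, maximal Hardy fields are $\omega$-free and newtonian by the main theorem of [4]. They therefore have no proper immediate differentially algebraic asymptotic extension [3, Theorem 14.0.2]. By [3, Section 11.4], $P$ then has Newton degree zero on some ball containing a tail of the sequence. This is (5).

Call a continuous germ $\xi$ *approximable over* $\mathcal H$ if for every $a\in\mathcal H$ there is a nonzero $w\in\mathcal H$ with $\xi-a\sim w$. The next lemma adapts the gluing technique used to construct pseudo-limits in [5].

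**Lemma 1.** *Let $\xi$ be approximable over a maximal Hardy field $\mathcal H$, and let $\mathcal H_0\subset\mathcal H$ be a countable Hardy field. Then some Hardy field containing $\mathcal H_0$ has an element $\gamma$ such that $\xi-\gamma$ has arbitrarily large zeros.*

*Proof.* The germs $\xi-a$, $a\in\mathcal H$, have no $\preceq$-minimal element. Choose a well-ordered sequence $(a_\nu)$ such that the germs $\xi-a_\nu$ are strictly $\prec$-decreasing and coinitial among them. For each $a\in\mathcal H$ we have $a_\nu-a\sim\xi-a$ eventually. The sequence is pseudo-Cauchy and has no pseudo-limit in $\mathcal H$.

Enumerate the nonzero differential polynomials over $\mathcal H_0$ as $P_1,P_2,\dots$. Apply Fact 1 to $\Pi_j=P_1\cdots P_j$ to obtain $a_j,w_j,\phi_j$. After multiplying $w_j$ by a real constant, we have $|\xi-a_j|<w_j$ eventually. Put $B_j=\{b\in\mathcal H:b-a_j\preceq w_j\}$.

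We can switch between any two elements $a_j+w_jZ_0$ and $a_j+w_jZ_1$ of $B_j$, at arbitrarily late times, without creating a zero of $\Pi_j$. To do so, let $\ell'=\phi_j$, let $\chi$ be a smooth step from $0$ to $1$ on $[0,1]$, and put
$$Z=Z_0+\chi(\ell(t)-T)(Z_1-Z_0).$$
The switch ends in finite time, since $\ell\to\infty$. The derivation $\delta$ maps bounded elements of $\mathcal H$ to bounded elements, because their derivatives are integrable and $\phi_j$ is not. Thus each $\delta^kZ$ is bounded uniformly in $T$. By (5), $\Pi_j(a_j+w_jZ)\neq0$ beyond a time that does not depend on $T$.

Let $\gamma$ follow $a_1+w_1$, $a_1-w_1$, $a_2+w_2$, $a_2-w_2,\dots$ in turn. Follow each germ long enough for $\gamma-\xi$ to take the corresponding sign. One of $B_j,B_{j+1}$ contains the other, and we switch from $a_j-w_j$ to $a_{j+1}+w_{j+1}$ inside the larger one.

If the switches are late enough, then for every $j$ the germ $\gamma$ is eventually $C^j$ and $P_j(\gamma)$ eventually has no zero. The quotients $P_i(\gamma)/P_j(\gamma)$, together with $0$, form the required Hardy field. ∎

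### 3.2 An energy estimate

Fix a maximal Hardy field $\mathcal H$ and consider
$$\dot y=-\nabla\Phi(y),\qquad\Phi\in\mathcal H[y_1,\dots,y_n],\quad n\ge2.\tag{6}$$
This class is invariant under the substitutions $y=a+w\hat y$ with $a\in\mathcal H^n$ and $0<w\in\mathcal H$. The new potential is
$$\hat\Phi(\hat y)=w^{-2}\Phi(a+w\hat y)+w^{-1}\langle a',\hat y\rangle+\tfrac12w^\dagger|\hat y|^2.\tag{7}$$
We treat two settings at the same time.

**The ball setting.** Here $y$ stays in a closed ball $\Omega$ of real radius. Put $K=\mathcal H$, $u=y$, $F=\Phi$ and $\Theta=0$, and put $r_c=e_c=0$ for $c\in K$. By quantifier elimination, a first-order statement about the ordered field $K$ holds if and only if it holds in $\mathbb R$ for all large $t$.

**The polar setting.** Here the positive elements of $\mathcal H$ are split into nonempty sets $\mathcal L<\mathcal U$, both closed under multiplication by positive reals. Let $K$ be the real closure of $\mathcal H(\rho)$, ordered by $\mathcal L<\rho<\mathcal U$. Its elements are the germs, at this cut, of functions of $\rho$ that are semialgebraic over $\mathcal H$. A first-order statement that holds in $K$ holds in $\mathbb R$ on some *annulus*
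$$\{(t,\rho):t\ge T,\ w_1(t)\le\rho\le w_2(t)\},\qquad w_1\in\mathcal L,\ w_2\in\mathcal U.$$
Each element of $K$ is a $C^1$ function on some annulus, and $\partial_t$ and $\Theta=\rho\,\partial_\rho$ are derivations of $K$.

No element of $\mathcal H$ is $\asymp\rho$. Hence every nonzero $h\in K$ satisfies $h\sim a\rho^q$ for some $a\in\mathcal H$ and $q\in\mathbb Q$. Then $h(\lambda\rho)\sim\lambda^qh(\rho)$ for real $\lambda>0$. Since $\partial_\rho h$ is monotone near the cut, comparison with difference quotients gives $\Theta h-qh\prec h$. In particular,
$$\Theta h\preceq h,\qquad\text{and}\qquad\Theta h\prec1\ \text{ if }h\preceq1.\tag{8}$$
Let $\Omega$ be the unit sphere, write $y=\rho u$, and put $F(u)=\rho^{-2}\Phi(\rho u)$. Then $\dot\rho/\rho=-(2+\Theta)F$. For $c\in K$ put
$$r_c=-(2+\Theta)c,\qquad e_c=\dot\rho/\rho-r_c=-(2+\Theta)(F-c).$$

**Common notation.** Let $\nabla$ be the gradient on $\Omega$, and put $g=|\nabla F|$ and $\partial_c=\partial_t+r_c\Theta$. In both settings $\dot u=-\nabla F$. For every $c\in K$, differentiation along the solution is given by
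$$\tfrac{d}{dt}=\partial_c+e_c\Theta-\nabla F\cdot\nabla.\tag{9}$$
Define the convex subgroup
$$J_c=\{a\in K:|a|\le|\partial_ch|\text{ for some }h\preceq1\}.$$
In the ball setting, $J_c$ consists of the integrable germs. In the polar setting it is also a proper subgroup of $K$. Indeed, for $h\preceq1$ and $w\in\mathcal H$ near the cut we have $(\partial_th)(w)+w^\dagger(\Theta h)(w)=h(w)'\prec1$. Hence $|\partial_th|\le2+|w_1^\dagger|+|w_2^\dagger|$ for any fixed $w_1\in\mathcal L$ and $w_2\in\mathcal U$.

Two observations turn pointwise computations into uniform bounds. First, let $D\in\{\partial_c,\Theta\}$, and let $V$ be a semialgebraic function on $\Omega(K)$ that is Nash in $u$ and in its parameters near the point considered. The chain rule gives
$$(DV)(u)=D\big(V(u)\big)-\nabla V(u)\cdot Du.\tag{10}$$
Since $u$ is bounded, the entries of $\partial_cu$ lie in $J_c$, and those of $\Theta u$ are $\prec1$.

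Second, if a nonnegative semialgebraic function over $K$ takes all its values in a proper convex subgroup, then its supremum lies in that subgroup. This holds because the supremum exists in $K$ and is at most twice one of the values. We use this observation whenever we apply (10).

The next lemma builds on Kurdyka's desingularizing functions [15] and the control functions of [16].

**Lemma 2.** *There are $c_1>\dots>c_s$ in $K$ with the following properties. Put*
$$\beta_i^+=\tfrac13(2c_i+c_{i+1}),\qquad\beta_i^-=\tfrac13(c_i+2c_{i+1})\quad(1\le i<s),\qquad\beta_0^+=+\infty,\quad\beta_s^-=-\infty,$$
*and call $\{\beta_i^-\le F\le\beta_{i-1}^+\}$ the $i$th zone. For large $t$, and within a fixed annulus in the polar setting:*

*(a) the solution crosses each level $F=\beta_i^\pm$ only downwards;*

*(b) on every time interval spent in the $i$th zone, $\int(g+|e_{c_i}|)\,dt\le C$, with $C$ independent of the interval.*

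*In the ball setting, moreover:*

*(c) the solution converges, and if $v_1<v_2$ in $\mathcal H$ with $v_2-v_1$ not integrable, then $F\le v_1$ and $F\ge v_2$ cannot both occur at arbitrarily large times.*

*Proof.* The claim is trivial for constant $F$, so assume that $F$ is nonconstant. We derive finitely many inequalities over $K$. They all hold in $\mathbb R$ for large $t$, on a common annulus in the polar setting.

*Step 1: choice of the $c_i$.* For $v$ in the range of $F$, let $\varphi(v)=\min\{g(u):F(u)=v\}$, and choose a minimizer $u(v)$ semialgebraically. Choose a finite set $\mathcal C\subset K$ that contains the endpoints of the range and is such that, between consecutive points of $\mathcal C$:

- $u(v)$ is Nash, also in its parameters;
- each coordinate $u_j(v)$ is monotone;
- $\sum_j|u_j'(v)|$ is monotone.

There is a continuous semialgebraic function $\psi\preceq1$ with $\psi'=\sum_j|u_j'|$. Differentiating $F(u(v))=v$ gives $\varphi\psi'\ge1$. Monotonicity of $\psi'$ gives $\psi'(v)\operatorname{dist}(v,\mathcal C)\le C$. Together with (8) and (10), this yields, for each fixed $c\in K$,
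$$\operatorname{dist}(F,\mathcal C)\le Cg,\qquad|e_c|\le C(|F-c|+g).\tag{11}$$

For $h\preceq1$, (8) gives $(\partial_c-\partial_{c'})h\prec c-c'$. Hence $c-c'\in J_c$ implies $J_c=J_{c'}$, and the convex sets $c+J_c$ partition $K$. Let $c_1>\dots>c_s$ be elements of $\mathcal C$ representing the classes that meet $\mathcal C$. Then
$$\operatorname{dist}(\beta_i^\pm,\mathcal C)\asymp c_i-c_{i+1}\notin J_{c_i}\cup J_{c_{i+1}}.$$
In the $i$th zone we have $|F-c_i|\le C\operatorname{dist}(F,\mathcal C)+\omega$ for some positive $\omega\in J_{c_i}$. Therefore, in that zone,
$$|e_{c_i}|\le C(g+\omega).\tag{12}$$

*Step 2: one-way levels.* Fix $v,c\in K$. On $\{F=v\}$, equations (9) and (10) give
$$\tfrac d{dt}(F-v)\le-g^2+\omega'g+\eta|e_c|g\tag{13}$$
with $\omega'\in J_c$ and $\eta\prec1$. For $v=\beta_i^\pm$ and $c=c_i$, (11) gives $|e_c|\le Cg$ and $g\succeq c_i-c_{i+1}\succ\omega'$. The right-hand side of (13) is then negative, which proves (a).

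*Step 3: a bounded Lyapunov function.* Fix a zone and let $c=c_i$. Wherever $\varphi$ has a positive one-sided limit $\varphi_0$ at a point of $\mathcal C$, replace $\psi'$ by $2/\varphi_0$ on a sufficiently short one-sided interval. This preserves $\psi\preceq1$ and $\varphi\psi'\ge1$.

Put $V_0=\psi(F)$. Off finitely many levels we have $|\nabla V_0|\ge1$. By (10) there are $\omega_0\in J_c$ and $\eta\prec1$ such that
$$|\partial_cV_0|\le\omega_0|\nabla V_0|,\qquad|\Theta V_0|\le\eta|\nabla V_0|,$$
and
$$|\partial_cF(u)-\partial_cF(\tilde u)|\le\omega_0\big(g(u)+g(\tilde u)\big)\quad\text{whenever }F(u)=F(\tilde u).\tag{14}$$
Let $m=8\omega_0+\omega\in J_c$. Define a continuous function $\tilde\psi$ by $\tilde\psi'=1/m$ on $\{\varphi<m\}$ and $\tilde\psi'=\psi'$ elsewhere. By (11), the set $\{\varphi<m\}$ has total length at most $Cm$. We can therefore take $V=\tilde\psi(F)\preceq1$.

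On an interval of levels where $\varphi\ge m$, we have $g\ge m$, and $V-V_0$ is a bounded element of $K$. By (9) and (12),
$$\dot V_0\le-|\nabla V_0|\,(g-\omega_0-\eta|e_c|)\le-g/2.$$
The derivative of $V-V_0$ is at most an element of $J_c$ plus an infinitesimal multiple of $g+\omega$.

On an interval of levels where $\varphi<m$, compare $u$ with the minimizer $\tilde u$ of $g$ on the same level. Since $|\nabla V(\tilde u)|\le1$, (10) gives $|\partial_cV(\tilde u)|\le\omega_1$ for a fixed $\omega_1\in J_c$. By (14), $|\partial_cV(u)|\le\omega_1+g/4$. Also $|\Theta V|\le\eta_1(1+g/m)$ with $\eta_1\prec1$. Thus
$$\dot V\le-\frac{g^2}m+\frac g4+\omega_1+C\eta_1\Big(m+\frac{g^2}m\Big)\le-\frac g2+\omega_1+m.$$

In both cases $\dot V\le-g/3+\omega_2$ for some $\omega_2\in J_c$ with $\omega_2\ge m$. By construction, $V$ is continuous and piecewise $C^1$ up to the finitely many separating levels. Since $F$ is nowhere locally constant, the inequality extends by continuity to each point of a separating level, for at least one adjacent piece. So $V$ is locally Lipschitz along the solution, and the inequality holds at almost every time.

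Choose $h\preceq1$ with $\partial_ch\ge2\omega_2$. By (8) and (12),
$$\tfrac d{dt}(V-h)\le-g/4-\omega_2/2.$$
Since $V-h$ is bounded by a real constant, integration and (12) prove (b).

*Step 4: the ball setting.* By (a), the solution eventually stays in one zone. By (b), it has finite length. Given $v_1,v_2$, choose $v\in(v_1,v_2)$ with $\operatorname{dist}(v,\mathcal C)\succeq v_2-v_1$. By (11) and (13), the level $v$ is crossed only downwards. This proves (c). ∎

### 3.3 Existence of a leading term

**Lemma 3.** *Let $y$ solve (6). Suppose that $y$ is not eventually zero and that $|y|$ is bounded by an element of $\mathcal H$. Then $y/w$ converges to a nonzero vector for some positive $w\in\mathcal H$.*

*Proof.* Suppose not. Let $\mathcal U$ be the set of positive $w\in\mathcal H$ with $|y|\le w$ eventually, and let $\mathcal L$ consist of the other positive elements. By (7) and Lemma 2(c), $y/w\to0$ for every $w\in\mathcal U$. Both sets are therefore closed under multiplication by positive reals.

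The set $\mathcal L$ is nonempty. Otherwise $|y|\prec w$ for all positive $w\in\mathcal H$. If $\partial_j\Phi(0)\ne0$, then $\dot y_j\sim-\partial_j\Phi(0)$, so $y_j$ is asymptotic to a nonzero element of $\mathcal H$, a contradiction. If $\nabla\Phi(0)=0$, then $|\dot y|\le a|y|$ for some $a\in\mathcal H$. This gives $|y|\succeq\exp(-\int a)$, again a contradiction.

We are thus in the polar setting with $\rho=|y|$. Take the zones, the annulus and the constant from Lemma 2. Shrinking the annulus does not affect them.

*Step 1: the radial equation.* Fix $c=c_i$. We claim that on some annulus
$$r_c=r_0+\theta a\rho^q,\qquad r_0,a\in\mathcal H,\quad q\in\mathbb Q\setminus\{0\},\quad\tfrac12\le\theta\le2.\tag{15}$$
If $\Theta r_c=0$, take $a=0$. Otherwise $\Theta r_c\sim b\rho^q$ with $b\in\mathcal H$.

Suppose that $q=0$. For $w$ near the cut and $t$ large, the functions $\lambda\mapsto(r_c(\lambda w)-r_c(w))/b$ would approximate $\log\lambda$ on $[1,2]$ arbitrarily well. They are algebraic of bounded degree, so the logarithm would be algebraic. Hence $q\ne0$. Integrating from the end of the annulus at which $\rho^q$ is smaller gives $r_c-r_0\asymp b\rho^q$ for some $r_0\in\mathcal H$. This proves (15).

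Put $w_c=\exp\int r_0$ and $z=(\rho/w_c)^{-q}$. If $a\neq0$, choose $G\in\mathcal H$ with $G'=-qaw_c^q$ and $G\not\asymp1$. Along the solution,
$$\dot z=\theta G'-qe_cz.$$
During a stay in the zone, put $\tilde z=z\exp(q\int e_c)$, with the integral taken from the start of the stay. By Lemma 2(b),
$$C^{-1}\le\tilde z/z\le C,\qquad C^{-1}\le\dot{\tilde z}/G'\le C.\tag{16}$$

Since $z\not\asymp G$ in $K$, there are two types of zones. Let $\varepsilon>0$ be small in terms of the constants above.

- *Type I: $a=0$ or $G\prec z$.* If $a\ne0$, shrink the annulus so that $|G|\le\varepsilon z$. Call the zone *outward* if $w_c\in\mathcal U$ and *inward* if $w_c\in\mathcal L$. Arrange that $w_c\ge w_2$ or $w_c\le w_1$, respectively.
- *Type II: $z\prec G$.* Shrink the annulus so that $z\le\varepsilon|G|$. Call the zone *outward* if $a>0$ and *inward* if $a<0$.

We also arrange that each $r_{c_i}-r_{c_{i+1}}$ has constant sign on the annulus.

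In type I, the ratio $\rho/w_c$ varies by at most a fixed factor during any stay. For $a=0$ this is Lemma 2(b). For $a\neq0$ it follows from (16), which gives
$$|\tilde z(t_2)-\tilde z(t_1)|\le C\varepsilon\big(\tilde z(t_1)+\tilde z(t_2)\big).$$

*Step 2: the solution returns to $\rho=w_1$ at arbitrarily large times.* Eventually $\rho<w_2$, and $\rho>w_1$ at arbitrarily large times. If the claim fails, the solution eventually stays in the annulus, and by Lemma 2(a) in one zone.

In type I this gives $\rho\asymp w_c$, which we have excluded. In type II we integrate (16), forwards if $|G|\to\infty$ and from $+\infty$ if $G\to0$. In the latter case $z\to0$ because $z\le\varepsilon|G|$. We obtain $z\ge|G|/C$ eventually, which contradicts $z\le\varepsilon|G|$.

*Step 3: the direction of radial motion.* For $w\in\mathcal H$ with $w_1\le w\le w_2$, we have
$$r_c(w)-w^\dagger=\theta aw^q-(w/w_c)^\dagger.\tag{17}$$
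With $z_w=(w/w_c)^{-q}$, the two terms on the right are $-\theta G'/(qz_w)$ and $z_w'/(qz_w)$. By (4):

- In type II, the first term dominates by a factor of at least $1/(4\varepsilon)$. It is not integrable, since it is $\succeq G^\dagger$.
- In type I with $w\not\asymp w_c$, the second term dominates and is not integrable.
- In type I with $w\asymp w_c$, both terms are integrable.

We draw two conclusions.

First, there is a real $\Lambda>1$ with the following property. For each fixed real $\lambda\ge1$ and all late times, the solution cannot cross the band $\lambda w_1\le\rho\le\Lambda\lambda w_1$ outwards while staying in an inward zone, or inwards while staying in an outward zone. In type I this follows from the bound on the variation of $\rho/w_c$. In type II, for $\varepsilon$ small in terms of $\Lambda$, the quantity $r_c-w_1^\dagger$ has the sign of $a$ throughout the band. Motion of $\log(\rho/w_1)$ in the opposite direction is then at most $\int|e_c|\le C$.

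Second, let zone $i$ be outward and zone $i+1$ inward. For $w\in\mathcal U$ with $w\le w_2$, the quantity (17) is positive or integrable for $c_i$. It is negative and not integrable for $c_{i+1}$. Hence
$$r_{c_i}(w)-r_{c_{i+1}}(w)\ \text{ is positive and not integrable.}\tag{18}$$

*Step 4: each excursion loses too much energy.* The levels $\beta_i^\pm$ divide the values of $F$ into $M=2s-1$ strips, each contained in one or two zones. Since $\Lambda^Mw_1\in\mathcal L$, Step 2 provides arbitrarily late excursions $[t_1,t_2]$ that stay in the annulus, have $\rho=w_1$ at both ends, and reach $\rho=\Lambda^Mw_1$.

During an excursion the strip changes at most $M-1$ times, always downwards. On the way out, one of the $M$ consecutive bands is therefore crossed within a single strip. That strip lies in no inward zone. Likewise, on the way back the solution visits a lower strip that lies in no outward zone.

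Between these two strips lies the overlap of an outward zone $i$ and an inward zone $i+1$. Hence
$$F\ge\beta_i^+\ \text{ at time }t_1,\qquad F\le\beta_i^-\ \text{ at time }t_2.\tag{19}$$
The same index $i$ occurs for arbitrarily late excursions.

Put $\Delta(\rho)=\rho^2(c_i-c_{i+1})>0$. Then $\partial_\rho\Delta=-\rho(r_{c_i}-r_{c_{i+1}})$, which is negative on the annulus by (18). So $\Delta(w_1)\ge\Delta(w_2/2)-\Delta(w_2)$. The mean value theorem in $\mathcal H$ and (18) show that $\Delta(w_1)/w_2^2$ is not integrable.

Now consider the bounded solution $\hat y=y/w_2$ with its potential $\hat\Phi$ from (7). At both ends of an excursion, $|\hat y|=w_1/w_2$. Thus (19) says that $\hat\Phi\ge v^+$ and $\hat\Phi\le v^-$ both occur at arbitrarily large times, where
$$v^\pm=(w_1/w_2)^2\big(\beta_i^\pm(w_1)+\tfrac12w_2^\dagger\big)\in\mathcal H.$$
But $v^+-v^-=\Delta(w_1)/(3w_2^2)$ is not integrable. This contradicts Lemma 2(c). ∎

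We can now prove the first main result.

**Theorem 1.** *Let $f$ be a polynomial and let $x\colon[0,\infty)\to\mathbb R^n$ be a bounded solution of (1). Then the germs of $x_1,\dots,x_n$ lie in a common Hardy field. In particular:*

1. *for every semialgebraic set $A\subset\mathbb R^{n+1}$, the set $\{t:(x(t),t)\in A\}$ is a finite union of points and intervals;*
2. *if $x$ is nonconstant, then $\dot x/|\dot x|$ converges.*

*Proof.* By adding a dummy variable we may assume that $n\ge2$. Given a maximal Hardy field $\mathcal H$, call an index $i$ *matched* if $x_i-a_i$ has arbitrarily large zeros for some $a_i\in\mathcal H$. Choose $\mathcal H$ with the largest possible number of matched indices.

No coordinate $x_j$ is approximable over $\mathcal H$. Indeed, an approximable coordinate is not matched. Lemma 1, applied to the Hardy field generated over $\mathbb Q$ by the germs $a_i$ of the matched indices, would then produce a maximal Hardy field with one more matched index.

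Hence there is $a\in\mathcal H^n$ such that no coordinate of $y=x-a$ is asymptotic to a nonzero element of $\mathcal H$. By (7), $y$ solves a system of the form (6). Lemma 3 now forces $y=0$ eventually, so $x\in\mathcal H^n$.

Every polynomial in $(x(t),t)$ thus has eventually constant sign. It is also analytic in $t$, and the first consequence follows. The entries of $\dot x/|\dot x|$ are bounded elements of $\mathcal H$, which gives the second. ∎

## 4 Gradient Flow Can Avoid Degenerate Saddle Points

### 4.1 Relatively strict saddle points

We use the following form of the L-regular cell decomposition.

**Fact 2** ([14, 17]). *Every semialgebraic subset of $\mathbb R^n$ is a finite union of cells of the following kind. After an orthogonal change of coordinates, each cell is a graph, or a possibly unbounded band between graphs, over a semialgebraic $C^1$ submanifold of $\mathbb R^{n-1}$. The functions involved are semialgebraic and $C^1$, with bounded differentials.*

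Call a set *$\varepsilon$-straight* if any two of its points $p,q$ are joined inside it by a $C^1$ path $\gamma$ on $[0,1]$ with $|\gamma'-(q-p)|\le\varepsilon|q-p|$. The next lemma is a pointwise variant of the quasi-convex decomposition of [17].

**Lemma 4.** *For every $\varepsilon>0$, every semialgebraic set is a finite union of semialgebraic $\varepsilon$-straight sets.*

*Proof.* We use induction on $n$ and consider one cell from Fact 2. Cover its base by finitely many $\varepsilon'$-straight sets on which the gradients of the bounding functions vary by at most $\varepsilon'$.

Given $p,q$ above one such set, let $\beta$ be the corresponding path in the base. For each bounding function $b$, the derivative of $b\circ\beta$ is within $C\varepsilon'|q-p|$ of its mean. This settles graphs. For a half-infinite band, interpolate linearly the height above or below the graph. For an infinite band, interpolate the last coordinate.

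For a band $b_1<x_n<b_2$, let $\ell_1$ and $\ell_2$ interpolate linearly the values of $x_n-b_1$ and $b_2-x_n$ at $p$ and $q$. Put
$$\theta=\frac{\ell_1}{\ell_1+\ell_2},\qquad E=(b_2-b_1)\circ\beta-\ell_1-\ell_2,\qquad\gamma_n=b_1\circ\beta+\ell_1+\theta E.$$
The path $(\beta,\gamma_n)$ stays in the band, because $0<\theta<1$. The function $E$ vanishes at both ends and satisfies $|E'|\le C\varepsilon'|q-p|$. Since $\theta'$ is monotone and of constant sign, $|\theta'(s)|\le1/\min\{s,1-s\}$. Hence $|(\theta E)'|\le C\varepsilon'|q-p|$, and a sufficiently small $\varepsilon'$ gives the claim. ∎

**Theorem 2.** *Let $f$ be a polynomial. The attraction region of the set of all strict and relatively strict saddle points of $f$ has Lebesgue measure zero.*

*Proof.* It suffices to find, for each such point $x^*$, a neighborhood $U$ such that the points whose forward trajectories stay in $U$ form a null set. Indeed, countably many such neighborhoods cover all these saddle points, and the flow maps are diffeomorphisms onto their images.

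For strict saddle points, this is the center-stable manifold theorem [18, 25] applied to the time-one map. If $\nabla^2P(0)\ne0$ in Definition 1, then $x^*$ is strict by (3). So assume that $\nabla^2P(0)=0$, and let $\xi\in\mathbb R^m$.

*Step 1: differences of trajectories.* Put $p=\nabla P(\xi)$. In the coordinates of Definition 1, the flow is
$$\begin{pmatrix}\dot y\\\dot\xi\end{pmatrix}=-\begin{pmatrix}A&B^T\\B&E\end{pmatrix}\begin{pmatrix}y\\p\end{pmatrix},$$
where the matrix is symmetric, positive definite and analytic in $(y,\xi)$. Near $0$ the eigenvalues of $A$ are at least some $a_0>0$. After a linear change of $\xi$, which preserves (3) with other constants, $\Sigma=E-BA^{-1}B^T$ equals $I$ at the origin.

Fix a small $\varepsilon>0$. Let $U$ be a closed coordinate ball of diameter at most $1$ on which $\|\Sigma-I\|\le\varepsilon$ and $\|\nabla^2P\|\le\varepsilon^2$. The constants below do not depend on $\varepsilon$.

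Consider two trajectories in $U$, with differences $\delta=(\delta y,\delta\xi)$ and $\delta p$. Let $\nu$ be the sum of their speeds. Put $\zeta=\delta\xi-BA^{-1}\delta y$, with the matrices evaluated on the first trajectory. Then
$$\dot\zeta=-\Sigma\,\delta p+O(\nu|\delta|),\qquad\tfrac d{dt}|\delta y|\le-a_0|\delta y|+C|\delta p|+C\nu|\delta|.\tag{20}$$

By Theorem 1, every semialgebraic function of a trajectory that stays in $U$ lies in a Hardy field. Thus the trajectory has finite length, $t|p|\to0$, and $t\|\nabla^2P\|$ has a limit in $[0,\infty]$. We distinguish two cases according to this limit.

*Step 2: the limit is positive.* By (3), the point $(\xi(t),t)$ eventually lies in
$$\big\{(\xi,\tau):\ (0,\xi)\in U,\ \ \tau\|\nabla^2P\|\ge1/k,\ \ \lambda_{\min}(\nabla^2P)\le-\tfrac\kappa2\|\nabla^2P\|\big\}$$
for some integer $k$. By Lemma 4, we can cover this set by finitely many semialgebraic $\varepsilon$-straight subsets, on each of which $\nabla^2P/\|\nabla^2P\|$ is within $\varepsilon$ of one of its values $H$. By Theorem 1, $(\xi(t),t)$ eventually stays in one of these subsets.

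Fix $k$, the subset and an integer $T$. Let $S$ be the set of positions at time $T$ of those trajectories that stay in this subset for $t\ge T$ and have remaining length at most $\varepsilon^2$. There are countably many choices, so it suffices to show that $S$ is null.

For two such trajectories, integrate $\nabla^2P$ along the nearly straight path joining their points $(\xi(t),t)$. This gives
$$\delta p=h\,\big(H\,\delta\xi+O(\varepsilon|\delta\xi|)\big),\qquad\frac1{k(t+1)}\le h\le\varepsilon^2,\tag{21}$$
where $h$ is the mean of $\|\nabla^2P\|$ along the path.

We now use an invariant cone. Put $\kappa'=\kappa/(2m)$. Since $\lambda_{\min}(H)\le-\kappa/2$, there are $b\ge0$ and a spectral splitting $\mathbb R^m=E_u\oplus E_s$ with $E_u\ne0$, such that $H\le-b-\kappa'$ on $E_u$ and $H\ge-b$ on $E_s$. Put
$$\alpha=|\zeta_u|,\qquad\beta=\max\{|\zeta_s|,\ |\delta y|/\varepsilon\}.$$
While $\beta\le2\alpha$, we have $|\delta|\le C\alpha$ and $\delta\xi=\zeta+O(\varepsilon\alpha)$. Then (20) and (21) give
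$$\begin{aligned}\dot\alpha&\ge(b+\kappa')h\alpha-C(\varepsilon h+\nu)\alpha,\\ \tfrac d{dt}|\zeta_s|&\le bh|\zeta_s|+C(\varepsilon h+\nu)\alpha,\\ \tfrac d{dt}|\delta y|&\le-a_0|\delta y|+C(\varepsilon^2+\nu)\alpha.\end{aligned}$$
For small $\varepsilon$, it follows that $\frac d{dt}\log(\beta/\alpha)\le C\nu/\varepsilon$ almost everywhere while $\alpha\le\beta\le2\alpha$. The integral of this bound is at most $C\varepsilon<\log2$.

So if $\beta\le\alpha\ne0$ at time $T$, then $\beta<2\alpha$ for all later times, and $\frac d{dt}\log\alpha\ge\kappa'h/2-C\nu$. Since $\int h=\infty$, we obtain $\alpha\to\infty$, which is impossible in $U$.

Hence the differences of distinct points of $S$ avoid a fixed open cone around a direction in $\{0\}\times E_u$. Therefore $S$ lies in a Lipschitz hypersurface and is null.

*Step 3: the limit is zero.* Suppose that $|y|\preceq|p|\ne0$. Then $|\dot p|=o(1/t)|p|$, so $|p|\succeq t^{-1/2}$, which contradicts $t|p|\to0$. Hence either the trajectory is constant or $|p|\prec|y|$. In the second case $|y|$ and the speed are $O(e^{-a_0t/2})$.

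In either case the trajectory is eventually within distance $e^{-a_0t/3}$ of the set $Z=\{y=0,\ \nabla P=0\}\cap U$. This set is semialgebraic, and its dimension is at most $m-1$ because $P$ is nonconstant.

Fix an integer $T$. Let $S$ be the closed set of positions at time $T$ of the trajectories in $U$ that satisfy this distance bound for $t\ge T$ and have remaining length at most $\varepsilon^2$. Take two points of $S$ with the same $y$. We have $|\delta p|\le\varepsilon^2|\delta\xi|$. The cone argument of Step 2, with $\alpha=|\zeta|$ and $\beta=|\delta y|/\varepsilon$, gives
$$|\delta(t)|\ge C^{-1}e^{-C\varepsilon^2t}|\delta(T)|.$$

The image of $S$ at time $t$ is covered by $O(e^{(m-1)a_0t/3})$ balls of radius $e^{-a_0t/3}$. Each slice $S\cap\{y=\mathrm{const}\}$ therefore has $m$-dimensional measure $O(e^{(mC\varepsilon^2-a_0/3)t})$. For small $\varepsilon$ this tends to zero. By Fubini's theorem, $S$ is null. ∎

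**Remark 1.** A linear change of variables shows that Theorems 1 and 2 also hold for $\dot x=-A^{-1}\nabla f(x)$ with any constant symmetric positive definite matrix $A$. This includes the flow of Laplacian smoothing gradient descent [22].

### 4.2 Application to deep linear networks

Let $N\ge2$ and assume that
$$\operatorname{rank}(YX^T)=\min\{\operatorname{rank}X,\ d_N\}.\tag{22}$$
The restriction of $W_1$ to the orthogonal complement of the range of $X$ does not enter (2), and it is constant along the flow. We may therefore assume that $XX^T$ is invertible.

**Lemma 5.** *Every critical point of (2) is a global minimizer, a strict saddle point or a relatively strict saddle point.*

*Proof.* The statement does not depend on the metric. After a linear change of $W_1$, and up to an additive constant,
$$f=\tfrac12\|W-M\|_F^2,\qquad W=W_N\cdots W_1,$$
where $M=YX^T(XX^T)^{-1/2}$ has full rank. After transposing if necessary, we have $d_N\le d_0$.

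At a critical point, $(W-M)W^T=0$ and $W^T(W-M)=0$. Let $k$ be the rank of $W$ there. In suitable orthonormal bases,
$$W=\operatorname{diag}(D,0),\qquad M=\operatorname{diag}(D,M_2),$$
where $D$ is a positive diagonal $k\times k$ matrix and $M_2$ has full row rank.

Split the $j$th hidden space into the image of $\mathbb R^k\oplus0$ under $W_j\cdots W_1$ and the kernel of the first $k$ rows of $W_N\cdots W_{j+1}$. In adapted bases, every $W_j$ is block diagonal at the critical point, with an invertible first block.

*Step 1: coordinates.* Near the critical point, define block LU factorizations recursively by
$$L_0=I,\qquad W_jL_{j-1}=L_j\begin{pmatrix}A_j&B_j\\0&S_j\end{pmatrix},$$
where $L_j$ is block lower triangular with identity diagonal blocks. The matrices $L_j,A_j,B_j,S_j$ form Nash coordinates, and
$$W=R+\begin{pmatrix}0&0\\0&S\end{pmatrix},\qquad R=L_N\begin{pmatrix}A&B\\0&0\end{pmatrix},\qquad S=S_N\cdots S_1.$$
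Here $A=A_N\cdots A_1$, and $B$ equals $A_N\cdots A_2B_1$ plus terms that do not involve $A_1$ or $B_1$. We may thus use $(A,B)$ as coordinates in place of $(A_1,B_1)$. The triple $(L_N,A,B)$ parametrizes the rank-$k$ matrices $R$ near $\operatorname{diag}(D,0)$. With $R_{22}$ the lower right block of $R$, we obtain
$$f=q(R)-\langle\tilde M,S\rangle,\qquad q(R)=\tfrac12\|R-M\|_F^2,\qquad\tilde M=M_2-R_{22}-\tfrac12S.$$

*Step 2: the function $q$.* At the critical point $S=0$, and varying only $R$ keeps $S=0$. If the first $k$ rows and columns of $R$ are used as coordinates, the Hessian of $q$ has the eigenvalues $1$ and $1\pm\sigma_j(M_2)/D_{ii}$, where $\sigma_j$ denotes the singular values. If one of them is negative, the critical point is a strict saddle point.

Otherwise $D$ carries the $k$ largest singular values of $M$. If $k=\min_jd_j$, the point is a global minimizer by the Eckart–Young theorem. So let $k<\min_jd_j$.

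If $D$ and $M_2$ share a singular value, with multiplicities $\mu_1$ and $\mu_2$, then the kernel of the Hessian of $q$ has dimension $\mu_1\mu_2$. This is the dimension of the Grassmannian of best rank-$k$ approximations of $M$. If they share none, the Hessian is positive definite. In both cases the Morse–Bott lemma, whose proof by the implicit function theorem yields Nash coordinates, gives $q=\mathrm{const}+\frac12|y|^2$.

*Step 3: the remaining term.* Let $M_2^+$ be a right inverse of $M_2$. Put $T=I+M_2^+(\tilde M-M_2)$ and $\hat S_1=S_1T^T$. Then $\tilde M=M_2T$, so
$$f=\mathrm{const}+\tfrac12|y|^2-\langle M_2,\ S_N\cdots S_2\hat S_1\rangle.$$
Criticality with respect to $S_1$ gives $(S_N\cdots S_2)^TM_2=0$. Since $M_2$ has full row rank, $S_N\cdots S_2=0$ at the critical point. There we have $T=I$ and $\partial T/\partial S_1=0$, so $\hat S_1$ may replace $S_1$ as a coordinate.

Let $\xi$ collect all coordinates other than $y$, centered at the critical point. The last term of $f$ is affine in each of them, so it satisfies (3). It is nonconstant, because $M_2\ne0$ and all $d_j>k$. ∎

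**Theorem 3.** *Let the depth $N$ and the widths $d_0,\dots,d_N$ be arbitrary, and let the data satisfy (22). For almost every starting point, the gradient flow of (2) converges to a global minimizer.*

*Proof.* For $N=1$, the function is a convex quadratic. Let $N\ge2$. All trajectories are bounded [6, 8], and we recall the argument.

The matrices $W_{j+1}^TW_{j+1}-W_jW_j^T$ are conserved, and $W$ stays bounded because $f$ decreases. If the weights were unbounded, normalizing them and passing to a limit would give a nonzero tuple with $W_{j+1}^TW_{j+1}=W_jW_j^T$ and $W=0$. For such a tuple $WW^T=(W_NW_N^T)^N$. Hence $W_N=0$, and then all $W_j=0$, a contradiction.

By Theorem 1, every trajectory converges, and its limit is a critical point. By Lemma 5 and Theorem 2, the limit is a global minimizer for all starting points outside a null set. ∎

Condition (22) holds for almost all $(X,Y)$, so Theorem 3 proves the conjecture of [8]. It requires no balancedness, no bound on the initial loss and no overparametrization, and it allows bottleneck layers.

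## 5 Concluding Remarks

We proved that bounded gradient trajectories of polynomials do not oscillate. This allowed us to extend saddle point avoidance to a class of degenerate saddle points. That class covers every non-strict saddle point of a deep linear network with full-rank data.

Several questions remain open. Theorem 1 is proved for polynomials, and not for general analytic functions. Our results concern the flow, and not gradient descent with a fixed step size. Lemma 5 uses the rank condition (22). Finally, the results are asymptotic and give no bound on the time spent near a saddle point.
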